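# THE CRITICAL GROWTH OF THE REGRESSION FUNCTION IN THE KIEFER-WOLFOWITZ STOCHASTIC APPROXIMATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

## 1. Summary

We apply the Kiefer-Wolfowitz procedure, without truncation, to a regression function $M$ which falls off faster than a parabola from its maximum at $\theta=0$. The constants of the procedure are $a_n=n^{-s}$ and $c_n=n^{-\gamma}$, where $\gamma>0$ and $\frac12+\gamma<s\le1$. Write $M(x+c)-M(x-c)=-cK(x,c)x$, and suppose that for large $|x|$

$$K(x,c)\le\lambda_*(\log|x|)^s\exp\{-\nu\,q(\log\log|x|)\}.$$

Here $\lambda_*$ and $\nu$ are explicit constants, and $q$ is continuous and nonincreasing with $\liminf t^2q(t)>0$. Under the usual conditions on variance and slope (Conditions 2 and 3), this bound guarantees convergence with probability one if and only if the equation $\psi''+q\psi=0$ is oscillatory.

Next suppose that $K(x,c)\le\lambda(\log|x|)^s$ for large $|x|$, with $\lambda<\lambda_*$, and that Derman's slope condition holds in all other respects (Condition 4). Then bounded error moments of order $p\ge2$ guarantee Derman's rate for the $r$th absolute moment of the estimate if and only if $r\rho(\lambda)\le p$. The function $\rho$ is explicit and increases from $1$ to $\infty$. When $r\rho(\lambda)>p$, that moment can grow exponentially although the estimate is asymptotically normal.

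## 2. Introduction

An observation taken at level $x$ has distribution $H(y\mid x)$, measurable in $x$, with mean $M(x)$ and variance $\sigma^2(x)$. The function $M$ increases strictly on $(-\infty,\theta]$ and decreases strictly on $[\theta,\infty)$, so it is bounded on bounded sets. We choose the origin so that $\theta=0$. From a constant $Z_1=z_1$, the procedure of Kiefer and Wolfowitz [12] computes

$$Z_{n+1}=Z_n+\frac{a_n}{c_n}(y_{2n}-y_{2n-1}).\tag{1}$$

Given the past $\mathcal F_n$, the observations $y_{2n}$ and $y_{2n-1}$ are independent, and they are taken at $Z_n+c_n$ and $Z_n-c_n$ respectively. For $x\ne0$ and $0<c\le1$ define $K(x,c)$ by

$$M(x+c)-M(x-c)=-cK(x,c)\,x.\tag{2}$$

The convergence theorems of [12] and of Blum [3] exclude the parabola, for which $K$ is constant. Derman [7] included it by assuming $0<K_1\le K(x,c)\le K_2$. He found the order of the mean square error and, under further conditions, the limits of all moments and a normal limit law. We determine how far his upper bound on $K$ can be relaxed for convergence, for moments, and for normality.

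Linear growth of the slope, in one form or another, has remained the standard hypothesis. See Dvoretzky [8] for convergence with probability one, Sacks [15] for normality, and Broadie, Cicek and Zeevi [4] for bounds on the mean square error. It is well known that a slope growing like a higher power can cause divergence. The usual remedy is to truncate the procedure (Chen and Zhu [5], Andradóttir [1], Sharia [16]). For unmodified gradient methods under local smoothness, Patel, Zhang and Tian [14] prove an alternative between convergence and divergence, and Patel and Berahas [13] construct divergent examples. We know of no earlier work which locates the boundary between the two behaviors, or which finds the error moments needed when the slope is superlinear.

For the classical choice $a_n=1/n$, our criterion says that the bound

$$K(x,c)\le\lambda_*\log|x|\,\exp\Big\{-\frac{\mu}{(\log\log|x|)^2}\Big\},\qquad\lambda_*\approx3.5911,$$

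guarantees convergence exactly when $\mu>1/(2\log\lambda_*)\approx0.3911$. All our results concern sequences $a_n$, $c_n$ which are powers of $n$.

The mechanism is overshooting. A step increases $|Z_n|$ as long as $a_nK>2$, and the growth of $K$ then competes with the decay of $a_n$. For bounded $K$ this transient is familiar; see [4] and Bach and Moulines [2]. The idea that a rare large error followed by overshooting can destroy moments comes from the work of Hutzenthaler, Jentzen and Kloeden [11] on Euler's method. The use of Riccati inequalities to decide oscillation is classical; see Hartman [10, Chapter XI].

For the moments we need the following result of Chung [6], on which [7] is also based.

**LEMMA.** *Let $c,c',r>0$ and $0<s\le1$, and suppose that $b_{n+1}\le(1-cn^{-s})b_n+c'n^{-s-r}$ for all large $n$. If $s<1$, then $\limsup n^rb_n\le c'/c$. If $s=1$ and $c>r$, then $\limsup n^rb_n\le c'/(c-r)$.*

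## 3. A Criterion for Convergence

This section uses three conditions.

**CONDITION 1.** *$a_n=n^{-s}$ and $c_n=n^{-\gamma}$, where $\gamma>0$ and $\frac12+\gamma<s\le1$.*

Put $\beta=s/2-\gamma$, so that $0<\beta<s$ and $s+2\beta>1$. The sequences of [7] have $s=1-\epsilon$, $\gamma=\frac12-\eta$ and $\beta=\eta-\epsilon/2$. A constant factor in $a_n$ can be absorbed into the observations.

**CONDITION 2.** *$\sigma^2(x)\le M_2<\infty$ for all $x$.*

**CONDITION 3.** *For each $\delta\in(0,1)$, the function $K(x,c)$ is bounded away from zero on $\delta\le|x|\le1/\delta$, $0<c\le\delta/2$.*

Write (1) as

$$Z_{n+1}=T_n(Z_n)+e_n,\qquad T_n(x)=x+\frac{a_n}{c_n}\{M(x+c_n)-M(x-c_n)\}.$$

For $x\ne0$ we have $T_n(x)=(1-a_nK(x,c_n))x$. We abbreviate $K(Z_n,c_n)$ to $\Gamma_n$. The $e_n$ are martingale differences with

$$E(e_n^2\mid\mathcal F_n)\le2M_2n^{-s-2\beta},\tag{3}$$

so $\sum e_n$ converges with probability one.

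Let $\kappa$ be positive and nondecreasing on a half-line. We say that $M$ *lies below* $\kappa$ if there is an $x_0$ such that $K(x,c)\le\kappa(\log|x|)$ for all $|x|\ge x_0$ and $0<c\le1$. We say that $M$ *lies above* $\kappa$ if this holds with the inequality reversed. Put

$$\phi(z)=\log\max(1,z-1),\qquad F(n,L)=\phi(n^{-s}\kappa(L)).$$

Suppose $M$ lies below $\kappa$, and take $x_0>1$, so that $K\ge0$ for $|x|\ge x_0$. Let $W_0$ be any constant exceeding $x_0$, $|z_1|$, $|T_1(z_1)|$ and $\sup_n\sup_{|x|\le x_0}|T_n(x)|$. Define

$$W=W_0+\sup_n|e_n|,\qquad X_2=W,\qquad X_{n+1}=X_ne^{F(n,L_n)}+W,\qquad L_n=\log X_n.\tag{4}$$

Then $|Z_n|\le X_n$ for $n\ge2$, by induction. Indeed, if $|Z_n|\le x_0$ then $|Z_{n+1}|\le W$, and if $x_0<|Z_n|\le X_n$ then $|1-a_n\Gamma_n|\le e^{F(n,L_n)}$. We also have

$$X_n\ge(n-1)W,\qquad0\le L_{n+1}-L_n-F(n,L_n)\le W/X_n.\tag{5}$$

We now define the critical constants. The function $(1+e^u)u^{-s}$, $u>0$, has a strictly increasing logarithmic derivative. Its unique minimum is at the root $u_*$ of $u=s(1+e^{-u})$. Put

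$$\lambda_*=\frac{1+e^{u_*}}{u_*^s},\qquad A=\frac{1+u_*-s}{2},\qquad\nu=\frac sA.$$

Thus, for $0<\lambda\le\lambda_*$ and $u>0$,

$$\phi(\lambda u^s)\le u,\quad\text{with equality only if }\lambda=\lambda_*\text{ and }u=u_*.\tag{6}$$

Call $q$ *admissible* if it is continuous and nonincreasing on a half-line $[t_0,\infty)$ and $\liminf_{t\to\infty}t^2q(t)>0$. Call $q$ *oscillatory* if the solutions of $\psi''+q\psi=0$ have arbitrarily large zeros. If $q$ is not oscillatory, some solution is eventually positive. In the rest of this section $q$ is admissible and $\kappa$ is

$$\kappa_q(L)=\lambda_*L^s\exp\{-\nu q(\log L)\}.$$

The differential equation enters through the following expansion. Put $t=\log L$ and $v=A\log(L/(u_*n))$. As $v\to0$ and $q=q(t)\to0$,

$$A\Big(\frac{L}{nF(n,L)}-1\Big)=(v^2+q)\{1+O(|v|+q)\},\tag{7}$$

where the implied constant depends only on $s$.

To prove (7), observe that $F(n,L)=g((v-q)/A)$, where $g(z)=\log\{(1+e^{u_*})e^{sz}-1\}$. From $g'=s(1+e^{-g})$ we get $g(0)=g'(0)=u_*$ and $g''(0)=-(u_*-s)u_*$. Hence

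$$\log g(z)=\log u_*+z-Az^2+O(|z|^3).$$

Since $\log(L/n)=\log u_*+v/A$, it follows that

$$A\log\frac{L}{nF(n,L)}=q+(v-q)^2+O(|v-q|^3),$$

and this gives (7).

**LEMMA 1.** *Let $q$ be admissible, and let $v$ be locally Lipschitz on a half-line.*

*(i) If $v'\le-\frac12(v^2+q)$ almost everywhere, then $0<v(t)\le3/t$ for large $t$, $\liminf tv(t)>0$, and $q(t)=O(t^{-2})$.*

*(ii) If $v'+v^2+q\le Bt^{-3}$ almost everywhere for some constant $B$, then $q+B't^{-3}$ is nonoscillatory for every constant $B'$.*

**PROOF.** (i) The function $v$ decreases strictly, and $(1/v)'\ge\frac12$ where $v\ne0$. If $v$ became negative, $1/v$ would stay negative and yet tend to $+\infty$. Hence $v>0$, and integration gives $v(t)\le3/t$ for large $t$. Also $v(t)\ge\frac12\int_t^\infty q$. This yields $\liminf tv(t)>0$, and also $tq(2t)\le2v(t)$, so that $q(t)=O(t^{-2})$.

(ii) Since $Bt^{-3}\le q/2$ for large $t$, part (i) applies. So $vq\ge b_0t^{-3}$ eventually, for some $b_0>0$. For $b>0$ the function $w=v+bv^2$ satisfies

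$$w'+w^2+q\le b^2v^4-2bvq+(1+2bv)Bt^{-3}\le(B-2bb_0)t^{-3}+O(t^{-4}).$$

Let $Q=q+B't^{-3}$ and choose $b$ large. Then $w'+w^2+Q\le0$ on a half-line. If a solution of $\psi''+Q\psi=0$ has two zeros there, integration by parts between them gives

$$0=\int(\psi'^2-Q\psi^2)\ge\int\{\psi'^2+(w'+w^2)\psi^2\}=\int(\psi'-w\psi)^2.$$

Then $\psi'=w\psi$ between the zeros, and $\psi$ vanishes identically. ∎

If $q$ is nonoscillatory, the hypothesis of (ii) holds with $v=\psi'/\psi$ and $B=0$. Thus an admissible nonoscillatory function stays nonoscillatory when a multiple of $t^{-3}$ is added to it.

**LEMMA 2.** *If $q$ is admissible and oscillatory, then the sequence (4) with $\kappa=\kappa_q$ satisfies $X_n=O(n)$ for every finite $W$.*

**PROOF.** Constants in this proof may depend on $W$. Put $u_n=L_n/n$, $F_n=F(n,L_n)$ and $u_0=(2/\lambda_*)^{1/s}$.

Suppose $u_n\le u_0$ for some $n\ge1+1/u_0$. Then $F_n=0$, and (5) gives $L_{n+1}-L_n\le u_0$, so $u_{n+1}\le u_0$. From that point on $X_{n+1}=X_n+W$, as required.

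It remains to exclude the case that $u_n>u_0$ for all large $n$. In that case (5) gives $L_{n+1}-L_n=F_n+O(e^{-u_0n})$, so

$$u_{n+1}-u_n=-\frac{u_n-F_n}{n+1}+O(e^{-u_0n}).$$

By (6), $u_n-F_n\ge0$. Therefore $u_n$ has a finite limit $u\ge u_0$, and $\sum(u_n-F_n)/(n+1)<\infty$. Now $F_n\to\phi(\lambda_*e^{-\nu q(\infty)}u^s)$, and the convergence of the series forces this limit to equal $u$. By (6), $q(\infty)=0$ and $u=u_*$.

Put $t_n=\log L_n$, $q_n=q(t_n)$ and $v_n=A\log(u_n/u_*)$. Then $v_n\to0$, $q_n\to0$, and

$$t_{n+1}-t_n=\frac{F_n}{L_n}\{1+O(1/n)\},\qquad v_{n+1}-v_n=A\{t_{n+1}-t_n-\log(1+1/n)\}.$$

Let $v(t)$ interpolate the points $(t_n,v_n)$ linearly. By (7), on $(t_n,t_{n+1})$,

$$-v'(t)=(v_n^2+q_n)\{1+O(|v_n|+q_n)\}+O(1/n).\tag{8}$$

On this interval $q(t)\le q_n$, $v(t)^2=v_n^2+O(1/n)$ and $1/n=O(e^{-t})$. Since $e^{-t}=o(q(t))$, we obtain $v'\le-\frac12(v^2+q)$ for large $t$.

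By Lemma 1(i), $v_n=O(t_n^{-1})$ and $q_n=O(t_n^{-2})$. Substituting these bounds in (8) gives $v'+v^2+q\le Bt^{-3}$ for some $B$. By Lemma 1(ii), $q$ is nonoscillatory, which is a contradiction. ∎

**LEMMA 3.** *If $q$ is admissible and nonoscillatory, there is a sequence $\ell_n\sim u_*n$ such that $F(n,\ell_n)\to u_*$ and, for all large $n$,*

$$\ell_n+F(n,\ell_n)\ge\ell_{n+1}+(\log n)^{-3}.\tag{9}$$

**PROOF.** The translate $q(t-1)$ is admissible and nonoscillatory. Fix $B>0$. By Lemma 1, $q(t-1)+Bt^{-3}$ is nonoscillatory too. The logarithmic derivative $v$ of an eventually positive solution satisfies

$$-v'(t)=v(t)^2+q(t-1)+Bt^{-3}.$$

By Lemma 1(i), $0<v\le3/t$ eventually, and $q=O(t^{-2})$. In particular $v'\to0$.

The function $t-v(t)/A$ has derivative at least $1$. For large $n$ define $t_n$ by $t_n-v(t_n)/A=\log(u_*n)$. Put $\ell_n=e^{t_n}$ and $\Delta_n=\ell_{n+1}-\ell_n$. Then $v(t_n)=A\log(\ell_n/(u_*n))$, $\ell_n\sim u_*n$, and $t_{n+1}-t_n\le1/n$.

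For some $\tau\in(t_n,t_{n+1})$ we have $\log(1+1/n)=(t_{n+1}-t_n)(1-v'(\tau)/A)$. Also $\Delta_n=\ell_n(t_{n+1}-t_n)\{1+O(1/n)\}$, and $q(\tau-1)\ge q(t_n)$. Therefore

$$A\Big(\frac{\ell_n}{n\Delta_n}-1\Big)=-v'(\tau)+O(1/n)\ge v(t_n)^2+q(t_n)+Bt_n^{-3}-O(1/n).$$

On the other hand, (7) gives, for large $n$,

$$A\Big(\frac{\ell_n}{nF(n,\ell_n)}-1\Big)\le v(t_n)^2+q(t_n)+C_0t_n^{-3}.$$

The constant $C_0$ does not depend on $B$, because the bound $v\le3/t$ does not. The three quantities $\ell_n/n$, $\Delta_n$ and $F(n,\ell_n)$ all tend to $u_*$. So for $B>C_0$ subtraction gives

$$F(n,\ell_n)-\Delta_n\ge\{(u_*/A)(B-C_0)-o(1)\}\,t_n^{-3}.$$

Since $t_n\sim\log n$, a sufficiently large $B$ yields (9). ∎

The examples will be built as follows. Let $k$ be continuous, positive, even, nondecreasing in $|x|$, and constant on $[-2,2]$. Put

$$M(x)=-\tfrac12\int_0^xzk(z)\,dz,\qquad\text{so that}\qquad K(x,c)=\frac1{2cx}\int_{x-c}^{x+c}zk(z)\,dz.\tag{10}$$

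This $M$ is even, strictly concave, and a parabola on $[-2,2]$. For $|x|\le1$ we have $K(x,c)=k(0)$. For $|x|\ge1$, $K(x,c)$ is a weighted mean of values of $k$, and

$$k(|x|-1)\le K(x,c)\le k(|x|+1).\tag{11}$$

In particular $K\ge k(0)$ everywhere, so Condition 3 holds.

**THEOREM 1.** *Assume Conditions 1 and 2, and let $q$ be admissible.*

*(a) If $q$ is oscillatory, Condition 3 holds, and $M$ lies below $\kappa_q$, then $Z_n\to0$ with probability one for every $z_1$.*

*(b) If $q$ is nonoscillatory and $M$ lies above $\kappa_q$, then the probability of the event*

$$\liminf_{n\to\infty}n^{-1}\log|Z_n|\ge u_*\tag{12}$$

*tends to $1$ as $|z_1|\to\infty$. If the errors are normal with positive variance, this probability is positive for every $z_1$.*

*(c) If $q$ is nonoscillatory, the conclusions of (b) also hold for some $M$ of the form (10) which lies below $\kappa_q$.*

**PROOF.** (a) Fix a sample sequence for which $\sum e_n$ converges, and fix $\delta>0$. By Lemma 2, $|Z_n|=O(n)$. From some index onward the following three statements hold.

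1. Every sum of consecutive $e_n$ is less than $\delta/2$ in absolute value.
2. If $|Z_n|\le\delta$, then $|Z_{n+1}|\le2\delta$. This is because $a_n/c_n\to0$.
3. If $|Z_n|>\delta$, then $0\le a_n\Gamma_n\le\frac12$. The lower bound holds once $c_n<\delta$. For the upper bound, $a_n\Gamma_n$ is $O(a_n/c_n)$ when $|Z_n|\le x_0$, and is $O(n^{-s}(\log n)^s)$ otherwise.

Suppose that $m$ is beyond this index and $|Z_j|>\delta$ for $m\le j<n$. Then $Z_m,\dots,Z_n$ have the same sign, and

$$|Z_n|\le|Z_m|+\delta-\delta\sum_{j=m}^{n-1}a_j\Gamma_j.\tag{13}$$

Such a run cannot last forever. If it did, the $Z_j$ would be bounded by (13), and then Condition 3 and $\sum a_j=\infty$ would make the right side of (13) negative. Hence $|Z_n|\le\delta$ infinitely often. Each later run begins with $|Z_m|\le2\delta$, so (13) gives $\limsup|Z_n|\le3\delta$. As $\delta$ is arbitrary, (a) follows.

(b) Take $\ell_n$ from Lemma 3. If $n$ is large, $|Z_n|\ge e^{\ell_n}$ and $|e_n|\le1$, then (9) gives

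$$|Z_{n+1}|\ge e^{\ell_n+F(n,\ell_n)}-1\ge e^{\ell_{n+1}}\{1+(\log n)^{-3}\}-1\ge e^{\ell_{n+1}}.$$

By (3) and Chebyshev's inequality, for every large $m$ the probability of (12) is therefore at least

$$\Big(1-2M_2\sum_{n\ge m}n^{-s-2\beta}\Big)\,P(|Z_m|\ge e^{\ell_m}).$$

The first factor tends to $1$ as $m\to\infty$. For each fixed $n$ we have $|T_n(x)|\to\infty$ as $|x|\to\infty$. Together with (3), this shows that for fixed $m$ the second factor tends to $1$ as $|z_1|\to\infty$. With normal errors the second factor is always positive, since $Z_m$ is conditionally normal with positive variance.

(c) The function $\tilde q(t)=q(t-1)+t^{-3}$ is admissible, and it is nonoscillatory by Lemma 1. For a large $x_1$, use (10) with

$$k(x)=\kappa_{\tilde q}\big(\log\{\max(|x|,x_1)+1\}\big).$$

By (11), $M$ lies above $\kappa_{\tilde q}$, so (b) applies to it. Put $t=\log\log|x|$. For large $|x|$, (11) also gives

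$$\frac{K(x,c)}{\kappa_q(\log|x|)}\le\Big(\frac{\log(|x|+2)}{\log|x|}\Big)^se^{-\nu(t+1)^{-3}}\le1.$$

Thus $M$ lies below $\kappa_q$. ∎

A positive constant is oscillatory. Kneser's function $\mu t^{-2}$ is oscillatory exactly when $\mu>\frac14$, and the same is true of $\frac14t^{-2}+\mu(t\log t)^{-2}$; see [10]. For $s=1$ we have $\lambda_*=e^{u_*}$ and $\nu=2/u_*$, which gives the numbers in Section 2.

As an illustration, take normal errors of constant positive variance and

$$M(x)=-\tfrac14\lambda x^2\{\log(e+|x|)\}^s.$$

Here $K(x,c)=\lambda(\log|x|)^s\{1+O(1/\log|x|)\}$. If $\lambda<\lambda_*$, part (a) applies with a constant $q$. If $\lambda\ge\lambda_*$, part (b) applies with $q=1/(4t^2)$. So, whatever the starting point, the procedure converges with probability one if and only if $\lambda<\lambda_*$.

## 4. Convergence of the Moments

Put $\beta_0=0$ if $s<1$, and $\beta_0=\beta$ if $s=1$. The next condition is the slope condition of [7], with the upper bound required only on bounded sets.

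**CONDITION 4.** *Equation (2) holds for all $x$, including $x=0$, and all $c\in(0,1]$. The function $K$ is bounded when $x$ is bounded, and $K(x,c)\ge K_1$ for a constant $K_1>\beta_0$.*

**CONDITION 5.** *For a given $p\ge2$, $\ \sup_x\int|y-M(x)|^p\,dH(y\mid x)<\infty$.*

Fix $0<\lambda<\lambda_*$ and let $f(u)=\phi(\lambda u^s)$. Define

$$R(u)=\exp\int_0^u\frac{f(w)\,dw}{w\{w-f(w)\}},$$

$$\rho=\rho(\lambda)=R(\infty)=\exp\int_{(2/\lambda)^{1/s}}^\infty\frac{\log(\lambda w^s-1)}{w\{w-\log(\lambda w^s-1)\}}\,dw.\tag{14}$$

By (6), $1<\rho<\infty$. The integrand in the definition of $R$ is nondecreasing in $\lambda$. Dominated convergence shows that $\rho$ is continuous and increasing, with $\rho(0+)=1$. At $\lambda=\lambda_*$ the denominator has a double zero at $u_*$, so monotone convergence gives $\rho(\lambda_*-)=\infty$.

For $\tau,L>0$ put $V(\tau,L)=LR(L/\tau)$. With $u=L/\tau$,

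$$L\le V\le\rho L,\qquad\frac{\partial V}{\partial L}=\frac{uR(u)}{u-f(u)},\qquad\frac{\partial V}{\partial\tau}=-f(u)\frac{\partial V}{\partial L}.\tag{15}$$

Hence $\partial V/\partial L$ is bounded and at least $1$, and the level curves of $V$ solve

$$dL/d\tau=f(L/\tau).\tag{16}$$

The next lemma shows that overshooting raises a disturbance at most to the power $\rho$. Its logarithmic factor is what settles the boundary case $r\rho=p$. From now on $C$ denotes nonrandom constants.

**LEMMA 4.** *In (4) let $\kappa(L)=\lambda L^s$, and let $W_0$ be sufficiently large. Put $\ell=\log W$ and $N=\lceil\rho\lambda^{1/s}\ell\rceil$. Then $X_N\le CW^\rho\ell^{-s\rho}$, and $\lambda(L_n/n)^s\le1$ for all $n\ge N$.*

**PROOF.** On $[n-1,n]$, the solution of (16) through $(n-1,L_n)$ has slope at least $f(L_n/n)$. Therefore $V(n,L_n+f(L_n/n))\le V(n-1,L_n)$. By (5) and (15),

$$V(n,L_{n+1})\le V(n-1,L_n)+CW/X_n,\qquad n\ge2.\tag{17}$$

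For $n\ge4$ we have $X_n\ge We^{f(\ell/2)+f(\ell/3)}\ge W\ell^{2s}/C$. Since $2s>1$, it follows that $\sum_{n=2}^{N-1}W/X_n\le C$. Summing (17) gives

$$L_N\le V(N-1,L_N)\le\ell R(\ell)+C.$$

Now $\log(\rho/R(\ell))\ge\int_\ell^\infty f(w)w^{-2}dw\ge f(\ell)/\ell$, and $f(\ell)=s\log\ell+O(1)$. Hence

$$L_N\le\rho\ell e^{-f(\ell)/\ell}+C\le\rho\ell-s\rho\log\ell+C.$$

This is the first assertion. The constants here depend only on $s$ and $\lambda$, so for large $W_0$ we also get $L_N\le\rho\ell\le\lambda^{-1/s}N$.

If $L_n\le\lambda^{-1/s}n$ for some $n\ge N$, then $f(L_n/n)=0$. By (5), $L_{n+1}-L_n\le1/(N-1)\le\lambda^{-1/s}$. The second assertion follows by induction. ∎

We compare $Z_n$ with a process which has the same errors but never overshoots:

$$Y_1=0,\qquad Y_{n+1}=(1-a_n\Gamma_n)^+Y_n+e_n.$$

**LEMMA 5.** *Assume Conditions 1, 2, 4 and 5, and let $M$ lie below $\lambda L^s$, where $0<\lambda<\lambda_*$. Then*

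$$\sup_nE|n^\beta Y_n|^p<\infty,\qquad\limsup_{n\to\infty}n^{2\beta}EY_n^2\le\frac{M_2}{K_1-\beta_0},\tag{18}$$

$$E|n^\beta(Z_n-Y_n)|^{p/\rho}\to0.\tag{19}$$

**PROOF.** The coefficient $(1-a_n\Gamma_n)^+$ is $\mathcal F_n$-measurable, and it is at most $1-K_1n^{-s}$ for large $n$. For small $\delta>0$ and large $n$, (3) gives

$$EY_{n+1}^2\le\{1-(2K_1-\delta)n^{-s}\}EY_n^2+2M_2n^{-s-2\beta}.$$

Chung's lemma, followed by $\delta\to0$, yields the second part of (18).

For the first part, Taylor's formula gives

$$|y+e|^p\le|y|^p+p|y|^{p-2}ye+C(|y|^{p-2}e^2+|e|^p).$$

By Condition 5, $E|e_n|^p\le Cn^{-p(s/2+\beta)}\le Cn^{-s-p\beta}$. By Young's inequality, $C|y|^{p-2}n^{-2\beta}\le\delta|y|^p+C_\delta n^{-p\beta}$. Hence, for large $n$,

$$E|Y_{n+1}|^p\le\{1-(pK_1-2\delta)n^{-s}\}E|Y_n|^p+C'_\delta n^{-s-p\beta}.$$

Since $K_1>\beta_0$, Chung's lemma applies for small $\delta$. This completes the proof of (18).

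To prove (19), note first that $EW^p<\infty$, because $\sum E|e_n|^p<\infty$. Put $D_n=Z_n-Y_n$. We argue on a fixed sample sequence, so the index $N$ of Lemma 4 need not be a stopping time.

Take $W_0$ so large that $K(x,c)\le\lambda(\log W_0)^s$ for $|x|\le x_0$. Then $\Gamma_n\le\lambda L_n^s$ for all $n\ge2$, and Lemma 4 gives $a_n\Gamma_n\le1$ for $n\ge N$. Since $K_1>\beta_0$, we may also arrange that $K_1a_n\ge\beta'/n$ for $n\ge N$, with a constant $\beta'>\beta$.

For $n\le N$ we use $|Y_n|\le nW$, Lemma 4, and the inequalities $\rho>1$ and $\beta<s\rho$. They give

$$n^\beta|D_n|\le N^\beta(X_N+NW)\le CW^\rho.$$

For $n\ge N$ we have $D_{n+1}=(1-a_n\Gamma_n)D_n$, so $|D_n|\le|D_N|(N/n)^{\beta'}$. Thus $n^\beta|D_n|$ tends to zero and never exceeds $CW^\rho$. Dominated convergence gives (19). ∎

**THEOREM 2.** *Assume Conditions 1, 2, 4 and 5, and let $M$ lie below $\lambda L^s$, where $0<\lambda<\lambda_*$. Then, for every $z_1$,*

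$$E|Z_n|^r=O(n^{-r\beta})\qquad\text{whenever }0<r\le p/\rho(\lambda).$$

*If $p\ge2\rho(\lambda)$, then $\limsup n^{2\beta}EZ_n^2\le M_2/(K_1-\beta_0)$.*

**PROOF.** Write $Z_n=Y_n+(Z_n-Y_n)$. The first assertion follows from Lemma 5 and the inequality $|a+b|^r\le2^r(|a|^r+|b|^r)$. The second follows from Lemma 5 and Minkowski's inequality. ∎

For $s<1$ the last bound is the upper bound $M_2/K_1$ of [7, Theorem 1]. We now show that the range of $r$ cannot be enlarged, and that a bound on the variance alone is never enough when $K$ tends to infinity. By an *error law* we mean a distribution for $y-M(x)$ which does not depend on $x$.

**THEOREM 3.** *Assume Condition 1.*

*(a) Let $0<\lambda<\lambda_*$, $p\ge2$ and $r>p/\rho(\lambda)$. There is a symmetric error law, with a finite moment of some order greater than $p$, such that*

$$\liminf_{n\to\infty}n^{-1}\log E|Z_n|^r>0$$

*for every $z_1$ and every $M$ satisfying*

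$$\liminf_{|x|\to\infty}\ \inf_{0<c\le1}\frac{K(x,c)}{(\log|x|)^s}\ge\lambda.\tag{20}$$

*One such $M$ has the form (10), lies below $\lambda L^s$, and satisfies Condition 4.*

*(b) Suppose that $\inf_{0<c\le1}K(x,c)\to\infty$ as $|x|\to\infty$, however slowly. There is a symmetric error law of finite variance such that $EZ_n^2=\infty$ for every $z_1$ and all $n\ge3$.*

**PROOF.** (a) By continuity of $\rho$, choose $\lambda'<\lambda''<\lambda$ and $p'$ with $p<p'<r\rho(\lambda')$. In this proof $f$, $R$, $V$ and $\rho$ refer to $\lambda'$, and $u_0=(2/\lambda')^{1/s}$.

Let the error $\varepsilon$ be symmetric, with $P(|\varepsilon|>y)=y^{-p'}$ for $y\ge1$. The variable $Z_2$ is a constant plus the difference of two independent errors. Hence $P(|Z_2|\ge y)\ge y^{-p'}/C$ for large $y$.

Fix a large $n$, and define $L(\tau)$ on $[2,n]$ by $V(\tau,L(\tau))=u_0n$. Since $R(u_0)=1$, we have $L(n)=u_0n$. By (15), $L(\tau)\ge u_0n/\rho$. Consequently $R(L(2)/2)\to\rho$, and

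$$L(2)=u_0n/\rho+o(n).$$

By (16) and (6), the ratio $L(\tau)/\tau$ decreases. It is therefore at least $u_0$, and $L$ is concave. In particular

$$L(j+1)\le L(j)+f(L(j)/j),\qquad2\le j<n.$$

Suppose that $|Z_j|\ge e^{L(j)}$ and $|e_j|\le n$, and put $u=L(j)/j$. When $n$ is large, (20) and $u\ge u_0$ give

$$a_j\Gamma_j-1\ge\lambda''u^s-1\ge(\lambda''/\lambda')e^{f(u)}.$$

Hence, uniformly in $j$ for large $n$,

$$|Z_{j+1}|\ge(\lambda''/\lambda')e^{L(j+1)}-n\ge e^{L(j+1)}.$$

By (3), the conditional probability given $\mathcal F_2$ that $|e_j|\le n$ for all $j\ge2$ is at least $\frac12$ for large $n$. It follows that

$$E|Z_n|^r\ge\tfrac12e^{ru_0n}P(|Z_2|\ge e^{L(2)})\ge\exp\{u_0(r-p'/\rho)n+o(n)\},$$

and $r-p'/\rho>0$.

For the last assertion of (a), use (10) with $k(x)=\lambda\big(\log\{\max(|x|,x_1)-1\}\big)^s$. Take $x_1\ge3$ so large that $k(0)>\beta_0$, and put $K(0,c)=k(0)$. The required properties follow from (11).

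(b) Choose an increasing sequence $h_j\ge2^j$ such that $|T_2(x)|\ge2^j|x|$ for $|x|\ge h_j/2$. Let the error take each of the values $\pm h_j$ with probability $4^{-j}h_j^{-2}$, $j\ge1$, and the value $0$ otherwise. Its variance is finite, and it vanishes with probability at least $\frac12$.

The event $Z_2=T_1(z_1)+h_j$ has probability at least $\frac124^{-j}h_j^{-2}$. For all large $j$ it contributes at least $\frac18$ to $E\,T_2(Z_2)^2$. Therefore $EZ_3^2\ge E\,T_2(Z_2)^2=\infty$.

For each $n$ we have $|T_n(x)|\ge|x|$ outside a bounded set, and $EZ_{n+1}^2\ge E\,T_n(Z_n)^2$. The assertion follows by induction. ∎

For the particular $M$ constructed in (a), $|T_n(x)|\le C|x|\log(e+|x|)$. So every $Z_n$ has finite moments of all orders below $p'$. When $p/\rho(\lambda)<r\le p$, the moments $E|Z_n|^r$ are thus finite and grow at least exponentially.

## 5. The Normal Limit

We add a local condition.

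**CONDITION 6.** *$\sigma^2(x)$ is continuous at $0$, and $K(x,c)\to K'$ as $(x,c)\to(0,0)$.*

We use the following scalar case of a theorem of Fabian [9, Theorem 2.2]. Let

$$U_{n+1}=(1-n^{-s}\Gamma_n)U_n+n^{-s/2-\beta}\xi_n,$$

where $\Gamma_n$ is $\mathcal F_n$-measurable and converges with probability one to a constant $\Gamma>\beta_0$. Suppose the $\xi_n$ are martingale differences with bounded moments of some order above $2$. Suppose also that their conditional variances are uniformly bounded and converge with probability one to a constant $\Sigma$. Then $n^\beta U_n$ is asymptotically normal with mean zero and variance $\Sigma/(2\Gamma-2\beta_0)$.

**THEOREM 4.** *Assume Conditions 1, 2, 4, 5 and 6, with $p>2$. Let $M$ lie below $\kappa_q$ for an admissible oscillatory $q$. Then the law of $n^\beta Z_n$ tends to the normal law with mean zero and variance $\sigma^2(0)/(K'-\beta_0)$. If $M$ lies below $\lambda L^s$ with $0<\lambda<\lambda_*$, the absolute moments of orders $r\le p/\rho(\lambda)$ tend to those of the limit law, and so do the integer moments in this range.*

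**PROOF.** Condition 4 implies Condition 3, so $Z_n\to0$ with probability one by Theorem 1. Hence $\Gamma_n\to K'\ge K_1>\beta_0$. The variables $\xi_n=n^{s/2+\beta}e_n$ have bounded $p$th moments. Their conditional variances are $\sigma^2(Z_n+c_n)+\sigma^2(Z_n-c_n)$, which are bounded and tend to $2\sigma^2(0)$. Fabian's theorem gives the limit law.

The bound $\lambda L^s$ is $\kappa_q$ for a positive constant $q$. In that case Lemma 5 shows that $|n^\beta Z_n|^r$ is uniformly integrable for $r\le p/\rho$, since $p/\rho<p$. The moments therefore converge. ∎

Both restrictions in Theorem 4 are sharp. For nonoscillatory admissible $q$, the example of Theorem 1(c), with $x_1$ large and normal errors, satisfies all six conditions and diverges with positive probability. For $r>p/\rho(\lambda)$, the example of Theorem 3(a) is asymptotically normal while its $r$th absolute moment tends to infinity.

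In particular, suppose that all error moments are bounded, as in the normality theorem of [7]. Under Conditions 1, 4 and 6, the bound $K(x,c)\le\lambda(\log|x|)^s$ for large $|x|$ then guarantees convergence of all moments of $n^\beta Z_n$ exactly when $\lambda<\lambda_*$.
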